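# Below the Square-Root Threshold for Multilayer Networks with Invariant Subspace: Entrywise Estimation, Low-Degree Limits, and Reductions from Noisy XOR

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bias-corrected joint spectral embedding estimates the invariant subspace of $m$ networks with $n$ vertices and edge density $\rho$ when $m^{1/2}n\rho\gg\log n$. We study, model by model, how far this condition can be weakened. We assume fixed rank $d$, i.i.d. bounded latent positions and layer matrices, edge probabilities of order $\rho\le 1/n$, and polynomially many layers. Each model determines a chain $W_2\subseteq W_3\subseteq\cdots\subseteq\mathbb R^d$. Put $\Lambda_k=mn\rho\min(n^2\rho,1)^{k-1}$. When $\Lambda_k$ exceeds a power of $\log n$, a polynomial-time algorithm estimates the part of the invariant subspace given by $W_k$, entry by entry. When $\Lambda_{k+1}$ and $m^{1/2}n\rho$ are polynomially small, low-degree polynomials learn nothing more. For models with a reflection symmetry and moderate contrast, this limit holds for all polynomial-time algorithms if noisy 4-XOR is hard. Under that hypothesis, two-community block models already have infinitely many distinct computational thresholds. A second reduction, from noisy XOR of every constant arity, shows that the original condition cannot be relaxed by a power of $n$ when both the positions and the layers are sign-symmetric.

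## 1 Introduction

### 1.1 Background

In the common subspace independent edge (COSIE) model [4], one observes graphs $A_1,\dots,A_m$ on the same $n$ vertices, with $\mathbb EA_t=UB_tU^{\mathrm T}$. The $n\times d$ matrix $U$ has orthonormal columns, and its rows encode communities or membership profiles. Adding the layers may cancel their signals, so spectral methods add their squares instead [12].

Xie [19] developed the entrywise theory of this approach through the bias-corrected joint spectral embedding (BCJSE). Suppose that $d$ is fixed, $\|U\|_{2\to\infty}\lesssim n^{-1/2}$, the largest edge probability has order $\rho$, all singular values of all $B_t$ have order $n\rho$, and $m$ is polynomial in $n$. By [19, Theorem 3.1], BCJSE has two-to-infinity error $o(n^{-1/2})$ with high probability if
$$m^{1/2}n\rho=\omega(\log n).\tag{1.1}$$
Exact community detection follows. That paper asks whether (1.1) is the computational threshold.

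### 1.2 Overview

The answer depends on the model, and it can differ from (1.1) by a power of $n$. We work with the random COSIE model of Section 2.1, which has i.i.d. latent positions, i.i.d. layers and $n\rho\le1$. Set
$$N=n^2\rho,\qquad \Lambda_*=m(n\rho)^2,\qquad \Lambda_k=mn\rho\,(N\wedge1)^{k-1}.$$
Condition (1.1) reads $\Lambda_*=\omega(\log^2n)$. For $N\le1$, the quantity $\Lambda_k$ is the order of the number of $k$-edge layers that touch a given vertex. Condition (1.1) permits layers this sparse, and they arise when interactions are recorded at fine time resolution.

There are three contributions.

- **An algorithm.** We define subspaces $W_k\subseteq\mathbb R^d$ by three algebraic conditions. If $\Lambda_k=\omega(\log^{k+3}n)$, the corresponding part of $U$ can be estimated entrywise in polynomial time (Theorem 3.1).
- **A matching low-degree bound.** If $\Lambda_{k+1}$ and $\Lambda_*$ are polynomially small, low-degree estimators of $UU^{\mathrm T}$ have squared Frobenius risk at least $d-\dim W_k-o(1)$ (Theorem 3.2). The algorithm attains this value whenever Theorem 3.1 applies.
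- **Reductions.** Under symmetry conditions, and a contrast bound when $k$ is finite, we extend the lower bound to all polynomial-time estimators, assuming that noisy XOR is hard (Theorem 3.4). Under the 4-XOR hypothesis, for each $k\ge3$ there is a two-community model whose polynomial-time threshold is $\Lambda_k\vee\Lambda_*=n^{o(1)}$ when $N$ is polynomially small (Theorem 4.1).

### 1.3 Related work

The closest work is by Lei, Zhang and Zhu [13]. They study one balanced two-community model with $N\to\infty$. They show that the statistical threshold is $mn\rho\asymp1$, and prove a low-degree detection bound matching (1.1) up to logarithms. They leave hardness by reduction open. Theorem 3.4(b) gives a reduction for the i.i.d.-label version of their model. Section 4.2 shows that their barrier disappears when the two communities have unequal proportions.

Agterberg [2] obtains optimal rates and a worst-case low-degree barrier for common subspaces under homoskedastic subgaussian noise. Li [15] gives evidence for a Kesten–Stigum barrier in block models with $n^{o(1)}$ layers. The intermediate thresholds found here do not appear in these results.

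Several ideas have precedents. Vanishing low-order marginals govern the complexity of planted constraint satisfaction [9] and of generalized block models [11]. A nonzero prior mean helps in tensor PCA [14]. Subspaces that are learned in stages occur in multi-index models [1, 7]. Our low-degree proof uses the cumulant method of Schramm and Wein [17]. The reductions use tensor unfolding [16] and the classical operation of multiplying noisy parities [5]; see also [6] for reductions among XOR problems.

### 1.4 Paper organization

Section 2 gives the model and the algorithm. Section 3 states the main results, Section 4 treats examples, and Section 5 discusses limitations. The appendices contain the proofs.

### 1.5 Notations

We write $\|\cdot\|_2$ and $\|\cdot\|_{\mathrm F}$ for the spectral and Frobenius norms, and $\|\cdot\|_{2\to\infty}$ for the largest row norm. The projector onto the column space of $X$ is $P_X$. The standard basis vectors are $\mathbf e_i$. Constants $c,K$, and those hidden in $O(\cdot)$ and $\lesssim$, do not depend on $n$ and may change between lines. A bound holds with high probability (w.h.p.) if, for each fixed $c$, a suitable constant makes it fail with probability $O(n^{-c})$.

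## 2 Model Setup and Methodology

### 2.1 Multilayer networks with invariant subspace

Draw $x_1,\dots,x_n$ i.i.d. from a law $\pi$ on $\mathbb R^d$. Independently, draw $C_1,\dots,C_m$ i.i.d. from a law $\mu$ on symmetric $d\times d$ matrices. Given these, we observe independent edges
$$A_{tij}=A_{tji}\sim\mathrm{Bernoulli}(\rho\,x_i^{\mathrm T}C_tx_j),\qquad t\in[m],\ i\le j.$$

**Assumption 1 (Latent laws).** The laws $\pi,\mu$ are fixed and compactly supported, $\mathbb Exx^{\mathrm T}=I_d$, and $\mathbb EC^2\succ0$. On their supports, $0<c_0\le x^{\mathrm T}Cx'\le c_1$.

**Assumption 2 (Sparse layers).** We have $n\rho\le1$, and $m\le n^\alpha$ for a constant $\alpha$.

The condition $\mathbb Exx^{\mathrm T}=I_d$ is a choice of coordinates. Let $X$ have rows $x_i^{\mathrm T}$. Given the latent variables, this is w.h.p. a COSIE model with $U=X(X^{\mathrm T}X)^{-1/2}$. If every matrix in the support of $\mu$ is invertible, it satisfies the structural assumptions of [19]. Block models and mixed membership models are special cases. The risk of an $n\times n$ estimator $F$ is
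$$\mathcal R(F)=\mathbb E\|F-P_X\|_{\mathrm F}^2 .$$

### 2.2 Closed subspaces

For a subspace $W\subseteq\mathbb R^d$ with projector $\Pi$, write
$$y=\Pi x,\qquad w=x-y,\qquad \bar C=\Pi C\Pi,\qquad R=(I-\Pi)C(I-\Pi).$$

**Definition 2.1.** For $2\le k\le\infty$, the subspace $W$ is *$k$-closed* if:

- (C1) $CW\subseteq W$ almost surely;
- (C2) $\mathbb E[w\mid y]=0$;
- (C3) $\mathbb E[g(\bar C)R]=0$ for every real polynomial $g$ of degree less than $k$ in the entries of $\bar C$.

Each condition blocks one way to learn $w$ from $y$. The first concerns applying a layer to known coordinates. The second concerns nonlinear functions of those coordinates. The third concerns weighting an edge by a statistic of $k-1$ other edges in its layer.

**Lemma 2.2.** *Under Assumption 1, there is a smallest $k$-closed subspace $W_k$. These subspaces increase with $k$, and $W_{k_0}=W_\infty$ for some finite $k_0$.*

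We write $d_k=\dim W_k$. By (C2), every closed subspace contains $\mathbb Ex$.

### 2.3 Spectral embedding from matchings

An *$s$-matching* is a tuple $(t,i_1,\dots,i_{2s})$ with distinct vertices and $A_{ti_1i_2}=\cdots=A_{ti_{2s-1}i_{2s}}=1$. Let $\operatorname{ave}_s$ be the average over all $s$-matchings in a batch of layers, taken to be zero if there are none. Given $\widehat Y\in\mathbb R^{n\times r}$ with rows $\widehat y_i$, form the symmetric matrices
$$T_0=n\operatorname{ave}_2\Big[e^{\langle\widehat y_{i_2},\widehat y_{i_4}\rangle}\mathbf e_{i_1}\mathbf e_{i_3}^{\mathrm T}\Big],\qquad
T_{s,\mathbf a}=n\operatorname{ave}_s\Big[\prod_{l=3}^{2s}\widehat Y_{i_la_l}\;\mathbf e_{i_1}\mathbf e_{i_2}^{\mathrm T}\Big].\tag{2.1}$$
Here $1\le s\le k$ and $\mathbf a=(a_3,\dots,a_{2s})\in[r]^{2s-2}$. For $s=1$ there is one matrix, whose weight is the empty product. We index the whole family as $(T_b)$.

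**Algorithm 1.** The inputs are the layers, $d$ and $k$. Form $2d$ disjoint batches of $\lfloor m/(2d)\rfloor$ layers. Start with $r=0$, and repeat these steps $d$ times.

1. From two unused batches, compute two versions $(T_b)$ and $(T_b')$ of (2.1).
2. Among the $d$ largest eigenvalues of $\sum_bT_b^2$, keep those above $1/\log n$. Collect them in a diagonal matrix $\widehat\Sigma$, with eigenvectors $\widehat V$.
3. Obtain $Z_b$ by projecting each row of $\sqrt n\,T_b\widehat V\widehat\Sigma^{-1}$ onto the ball of radius $\sqrt{\log n}$.
4. Replace $\widehat Y$ by $\sum_bT_b'Z_b$.

Return $\widehat Y$. For fixed $k$ the running time is polynomial. The algorithm does not use $\pi$, $\mu$ or $\rho$.

## 3 Main Results

Assumptions 1 and 2 are in force throughout.

### 3.1 Entrywise upper bound

**Theorem 3.1.** *Fix $2\le k<\infty$ and suppose $\Lambda_k=\omega(\log^{k+3}n)$. Put*
$$\varepsilon_n=\Big(\frac{\log^{k+2}n}{\Lambda_k}\Big)^{1/2}+\Big(\frac{\log n}{n}\Big)^{1/2}.$$
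*Then w.h.p. $\widehat Y$ has $d_k$ columns, and there is an orthonormal basis $Q\in\mathbb R^{d\times d_k}$ of $W_k$ such that*
$$\|\widehat Y-XQ\|_{2\to\infty}\lesssim\varepsilon_n,\qquad
\|\widehat Y(\widehat Y^{\mathrm T}\widehat Y)^{-1/2}-UQ\|_{2\to\infty}\lesssim\varepsilon_n/\sqrt n .$$
*In particular, $\mathcal R(P_{\widehat Y})\to d-d_k$.*

Suppose that $\pi$ has finite support and $W_k=\mathbb R^d$. Since $\varepsilon_n=o(\log^{-1/2}n)$, joining $i$ and $j$ whenever $\|\widehat y_i-\widehat y_j\|\le\log^{-1/2}n$ then recovers the communities exactly w.h.p.

### 3.2 Low-degree lower bound

**Theorem 3.2.** *Let $2\le k\le\infty$, and let $y_i$ be the projection of $x_i$ onto $W_k$. There is $c=c(\pi,\mu)>0$ such that the following holds for large $n$. Let $D\ge1$ and $\theta=cD^{-5}$. Suppose $\Lambda_*\le\theta^2$ and, if $k<\infty$, also $\Lambda_{k+1}\le\theta^{k+1}$. Then for every function $\xi=\xi(x_1,x_2)\in[-1,1]$ and every polynomial $f$ of degree at most $D$ in the edges,*
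$$\mathbb E(f-\xi)^2\ge\mathbb E\operatorname{var}(\xi\mid y_1,y_2)-1/n .$$
*Every estimator $F$ whose entries have degree at most $D$ satisfies $\mathcal R(F)\ge d-d_k-O(n^{-1/2})$.*

The choice $\xi=\mathbb 1\{x_1=x_2\}$ covers the comparison of two membership profiles. Substituting powers of $n$ into the two theorems gives the following.

**Corollary 3.3.** *Let $m=\lfloor n^\alpha\rfloor$ and $\rho=n^{-2-\gamma}$, where $\gamma>-1$ and*
$$1+\gamma+(\gamma\vee0)<\alpha<2+2\gamma .$$
*If $\gamma\le0$, put $k=\infty$. If $\gamma>0$, assume that $(\alpha-1)/\gamma$ is not an integer, and let $k$ be its integer part. Then Algorithm 1, run with $k\wedge k_0$, has limiting risk $d-d_k$. For some $\delta>0$, no estimator of degree at most $n^\delta$ has smaller limiting risk.*

### 3.3 Lower bounds for all polynomial-time algorithms

A *$q$-ary equation with bias $\beta$* for $u\in\{\pm1\}^\nu$ consists of independent uniform indices $j_1,\dots,j_q\in[\nu]$ and a label $L=\zeta u_{j_1}\cdots u_{j_q}$. The noise $\zeta$ is an independent sign with mean $\beta$.

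**Hypothesis $\mathrm{XOR}_q$.** Fix any $\beta\in(0,1)$ and $\epsilon>0$, and let $u$ be uniform. Every polynomial-size circuit family has advantage $o(1)$ in distinguishing $\lfloor\nu^{q/2-\epsilon}\rfloor$ independent equations from equations with independent uniform labels.

This is the usual noisy XOR, or sparse parity with noise, assumption. It goes back to [3, 8] and is supported by the lower bounds in [9, 10].

Call $W$ *reflective* if it satisfies (C1) and $y+w$ has the same law as $y-w$. Its *contrast* is
$$\eta=\sup\frac{|w^{\mathrm T}Cw'|}{y^{\mathrm T}Cy'},$$
where $x,x',C$ range over the supports. Both numbers $y^{\mathrm T}Cy'\pm w^{\mathrm T}Cw'$ lie in $[c_0,c_1]$. Hence $y^{\mathrm T}Cy'\in[c_0,c_1]$ and $\eta<1$.

**Theorem 3.4.** *Let $W$ be reflective and fix $\epsilon>0$. Every randomized polynomial-time estimator satisfies $\liminf_n\mathcal R(F)\ge d-\dim W$ in each of the following cases.*

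*(a) Hypothesis $\mathrm{XOR}_4$ holds, $W$ is $k$-closed for a finite $k\ge2$, and*
$$(1+\eta)^k-k\eta<2,\qquad \Lambda_*\vee\Lambda_{k+1}\le n^{-\epsilon}.$$

*(b) Hypothesis $\mathrm{XOR}_q$ holds for every constant $q\ge3$, the matrix $\bar C+R$ has the same law as $\bar C-R$, and $\Lambda_*\le n^{-\epsilon}$.*

The contrast condition is automatic for $k=2$. It also holds whenever $\eta\le1/k$, since $e^z-z<2$ on $[0,1]$. When $W=W_k$, the bound matches Theorem 3.1.

The thresholds $\Lambda_k$ are distinct only when $N<1$. The next result shows that those with $k\ge3$ are not statistical limits.

**Proposition 3.5.** *If $N\le1$ and $\Lambda_2\to\infty$, an estimator that knows $(\pi,\mu,\rho)$ and has unlimited computation attains $\mathcal R(F)\to0$.*

The lower bounds also allow the estimator to know $(\pi,\mu,\rho)$.

### 3.4 Proof architecture

Each round of Algorithm 1 approximates a monotone map on subspaces, whose least fixed point is $W_k$. For Theorem 3.2, we split every edge probability into a part determined by the $y_i$ and a part involving the $w_i$. Conditions (C2) and (C3) make most of the resulting cumulants vanish. Each layer in a surviving cumulant costs a factor $\Lambda_*$ or $\Lambda_{k+1}$.

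For Theorem 3.4(a), we write the law of a layer with at most $k$ edges as a mixture in which each component uses at most one parity of hidden signs. Parities of four or more signs are built from the XOR instance. By (C3), only $O(n\Lambda_{k+1})$ parities of two signs are needed in expectation. The reduction supplies these itself by tying small groups of vertices to one XOR variable.

## 4 Examples

### 4.1 Infinitely many thresholds with two communities

Fix $k\ge3$. Let $\sigma_i$ be independent uniform signs, and let $J_t$ be independent $\mathrm{Binomial}(k-1,1/2)$ variables. Take edge probabilities
$$\rho\{k+J_t+(-1)^{J_t}\sigma_i\sigma_j\}.\tag{4.1}$$
Every layer is a full-rank two-community block model.

**Theorem 4.1.** *In model (4.1), let $\rho=n^{-2-\gamma}$ and $m=\lfloor n^\alpha\rfloor$ with $\alpha,\gamma>0$. Put $\alpha_k=\min(1+k\gamma,\,2+2\gamma)$.*

*(a) If $\alpha>\alpha_k$, the communities can be recovered exactly in polynomial time w.h.p.*

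*(b) If $\alpha<\alpha_k$, estimators of degree at most $n^\delta$ have risk at least $1-o(1)$, for some $\delta>0$. Under $\mathrm{XOR}_4$, so do all polynomial-time estimators. The constant estimator $\mathbf 1\mathbf 1^{\mathrm T}/n$ has limiting risk $1$.*

*(c) If $\alpha>1+2\gamma$, vanishing risk is possible with unlimited computation.*

*Proof.* Here $x=(1,\sigma)^{\mathrm T}$ and $C=\operatorname{diag}(k+J,(-1)^J)$. Every closed subspace contains $W=\operatorname{span}(\mathbf e_1)$, which is reflective with contrast $1/k$.

For a polynomial $g$, the number $\mathbb E[(-1)^Jg(J)]$ is a nonzero multiple of the $(k-1)$st finite difference of $g$ at zero. It vanishes if $\deg g<k-1$ and is nonzero if $\deg g=k-1$. Thus $W_{k-1}=W$ and $W_k=\mathbb R^2$.

We have $\Lambda_j\asymp n^{\alpha-1-j\gamma}$ and $\Lambda_*\asymp n^{\alpha-2-2\gamma}$. Part (a) follows from Theorem 3.1 if $\alpha>1+k\gamma$, and from the result of [19] quoted in Section 1.1 if $\alpha>2+2\gamma$. Part (b) follows from Theorems 3.2 and 3.4(a) at level $k-1$. Part (c) is Proposition 3.5. ∎

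For $0<\gamma<1/(k-2)$, the exponent $\alpha_k$ lies strictly between $1+2\gamma$ and the exponent $2+2\gamma$ required by (1.1).

### 4.2 Balanced and unbalanced models

Consider edge probabilities $\rho(1+\tau_t\sigma_i\sigma_j/2)$, where the $\tau_t$ are uniform signs and the $\sigma_i$ are i.i.d. signs with mean $h\in(-1,1)$. The mean layer carries no community information. In isotropic coordinates,
$$x=\Big(1,\frac{\sigma-h}{\sqrt{1-h^2}}\Big)^{\mathrm T},\qquad C=\mathbf e_1\mathbf e_1^{\mathrm T}+\frac\tau2vv^{\mathrm T},\qquad v=(h,\sqrt{1-h^2})^{\mathrm T}.$$

For $h=0$, these are the block matrices and proportions of [13], and Theorem 3.4(b) applies with $W=\operatorname{span}(\mathbf e_1)$. It also applies to the i.i.d. versions of both simulation designs in [19], where the reflection exchanges the two original coordinates. Under the XOR hypotheses, (1.1) cannot be relaxed by a power of $n$ for any of these models.

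For fixed $h\ne0$, the vectors $\mathbf e_1$ and $C\mathbf e_1$ span $\mathbb R^2$, so $W_2=\mathbb R^2$. When $n^{-2}\le\rho\le n^{-1}$, Algorithm 1 therefore achieves exact recovery as soon as $mn\rho=\omega(\log^5n)$.

## 5 Discussion

Corollary 3.3 identifies how much of the invariant subspace can be estimated below (1.1), away from critical exponents. For general models its lower bound concerns polynomials only. Our reductions require symmetry, and we do not know whether noisy XOR implies hardness for every model. We have not optimized logarithmic factors or treated growing rank. We also leave open whether the entrywise central limit theorem of [19] has an analogue at the new thresholds.

## Appendix A. Preliminary Results

### A.1 Proof of Lemma 2.2

For a subspace $W$, let $W^+$ be the span of the vectors $\mathbb E[g(y)x]$ over all polynomials $g$. Linear $g$ show that $W^+\supseteq W$. By the Stone–Weierstrass theorem, (C2) is equivalent to $W^+=W$. For finite $k$, define
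$$\Phi(W)=\operatorname{span}\{Cv:C\in\operatorname{supp}\mu,\ v\in W^+\}+\sum_{\deg g<k}\operatorname{range}\mathbb E[g(\bar C)C].$$

We claim that $W$ is $k$-closed if and only if $\Phi(W)\subseteq W$. If $W$ is closed, then $C=\bar C+R$ and the inclusion is immediate.

Conversely, suppose $\Phi(W)\subseteq W$. This gives (C1), and by symmetry $CW^\perp\subseteq W^\perp$. For $v\in W^+\cap W^\perp$ we get $Cv\in W\cap W^\perp=\{0\}$. Since $\mathbb EC^2\succ0$, this forces $v=0$, which proves (C2). Projecting $\mathbb E[g(\bar C)C]$ onto $W^\perp$ gives (C3).

The map $\Phi$ is monotone, since enlarging $W$ enlarges both families of polynomials. Its iterates from $\{0\}$ therefore increase and stabilize within $d$ steps. They stay inside every closed subspace. Hence $W_k=\Phi^d(\{0\})$.

A $(k+1)$-closed subspace is $k$-closed, so $W_k\subseteq W_{k+1}$. The chain is eventually constant. Its final value is $k$-closed for every $k$, and so it is the smallest $\infty$-closed subspace. ∎

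### A.2 Concentration of matching statistics

**Lemma A.1.** *Fix $X$ and $s$, and suppose $\Lambda_s\ge\log^{s+1}n$. Let $H_t=\sum h(i_1,\dots,i_{2s})\mathbf e_{i_1}\mathbf e_{i_p}^{\mathrm T}$, summed over the $s$-matchings in layer $t$. Assume that $h$ is deterministic, $|h|\lesssim1$, and $H_t$ is symmetric. For a batch of $m'\asymp m$ layers, put*
$$\Delta=\frac{n}{m'N^s}\sum_t(H_t-\mathbb EH_t),\qquad \delta_s=\Big(\frac{\log^{s+1}n}{\Lambda_s}\Big)^{1/2}.$$
*For each fixed vector $v$, w.h.p. $\|\Delta\|_2\lesssim\delta_s$ and $\|\Delta v\|_\infty\lesssim\delta_s\|v\|_\infty$.*

*Proof.* Let $n_{ti}$ count the matchings in layer $t$ with $i_1=i$, and let $\lambda=N^s/n$. Then $\mathbb En_{ti}\lesssim\lambda$.

By Chernoff's bound, w.h.p. all degrees are $O(\log n)$ and each layer has $O((N\vee1)\log n)$ edges. Hence w.h.p.
$$\max_in_{ti}\le B:=K(\log n)^s(N\vee1)^{s-1}.$$
Replace $H_t$ by zero when this fails. The absolute row sums of its mean change by $O(n^{2s-c})$, where $c$ is as large as we wish. This is negligible, because $\lambda\ge\Lambda_s/m\ge n^{-\alpha}$ and $\delta_s\ge n^{-\alpha/2}$.

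After truncation, $\|H_t\|_2\lesssim B$, and the $i$th absolute row sum of $H_t^2$ is $O(Bn_{ti})$. Thus $\|\mathbb EH_t^2\|_2\lesssim B\lambda$. The matrix Bernstein inequality [18] bounds a sum of independent centered symmetric $n\times n$ matrices, of norms at most $B$ and total variance of norm $V$, by $O(\sqrt{V\log n}+B\log n)$ w.h.p. Here it gives
$$\|\Delta\|_2\lesssim\sqrt{\frac{B\log n}{m\lambda}}+\frac{B\log n}{m\lambda}\lesssim\delta_s .$$

Similarly, $|(H_tv)_i|\lesssim B\|v\|_\infty$ and $\mathbb E(H_tv)_i^2\lesssim B\lambda\|v\|_\infty^2$. The scalar Bernstein inequality and a union bound over $i$ finish the proof. ∎

## Appendix B. Proof of Theorem 3.1

For a subspace $W$ and independent $x,x'\sim\pi$, let
$$G=\mathbb E\big[e^{x^{\mathrm T}\Pi x'}xx'^{\mathrm T}\big]=\sum_{\mathbf j\in\mathbb N_0^d}\frac1{\mathbf j!}\,\mathbb E[y^{\mathbf j}x]\,\mathbb E[y^{\mathbf j}x]^{\mathrm T}.$$
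This matrix is positive semidefinite and has range $W^+$.

By the bounded differences inequality, w.h.p. the empirical versions of $\mathbb Ex$, $\mathbb Exx^{\mathrm T}$ and $G$ have error $O(\sqrt{\log n/n})$. This holds simultaneously for the deterministic subspaces $\Phi^j(\{0\})$, $0\le j<d$. Condition on such an $X$.

We use induction on the rounds. Suppose $\|\widehat Y-XQ\|_{2\to\infty}\lesssim\varepsilon_n$, where $Q$ is an orthonormal basis of $W=\Phi^j(\{0\})$. This is vacuous for $j=0$. Condition on the batches used so far. We prove the same statement for the updated $\widehat Y$ and $\Phi(W)$.

**Population matrices.** Put $\gamma_s=\mathbb E[\{(\mathbb Ex)^{\mathrm T}C\,\mathbb Ex\}^s]\in[c_0^s,c_1^s]$, and define
$$M_0=\gamma_2^{-1}\mathbb E[CGC],\qquad M_{s,\mathbf a}=\gamma_s^{-1}\mathbb E\Big[C\prod_{l=2}^s(Q^{\mathrm T}CQ)_{a_{2l-1}a_{2l}}\Big].$$
The range of $M_0$ is the first summand of $\Phi(W)$. The ranges of the other matrices span the second. Therefore $S=\sum_bM_b^2$ has range $\Phi(W)$. With $C'$ an independent copy of $C$,
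$$\sum_{\mathbf a}M_{s,\mathbf a}^2=\gamma_s^{-2}\,\mathbb E\big[CC'\{\operatorname{tr}(\Pi C\Pi C')\}^{s-1}\big].$$
So $S$ does not depend on $Q$ or $n$, and its nonzero eigenvalues are positive constants.

**Sample matrices.** Let $H_t$ be the layer sum underlying $T_b$, with matchings of size $s$. The edges of a matching are independent given $C_t$. Dropping the requirement that the summed vertices be distinct adds only an $O(1/n)$ fraction of terms. Also,
$$X^{\mathrm T}\widehat Y/n=Q+O(\varepsilon_n),\qquad \langle\widehat y_i,\widehat y_j\rangle=x_i^{\mathrm T}\Pi x_j+O(\varepsilon_n).$$
It follows that, uniformly over $i\ne j$,
$$\frac n{N^s}(\mathbb EH_t)_{ij}=\frac{\gamma_s\,x_i^{\mathrm T}M_bx_j+O(\varepsilon_n)}n .$$
The diagonal of $H_t$ is zero.

The same calculation with $h=1$, together with Lemma A.1 for $v=\mathbf 1$, shows that a batch contains $m'N^s(\gamma_s+O(\varepsilon_n))$ matchings w.h.p. Put $\bar T_b=XM_bX^{\mathrm T}/n$, whose entries are $O(1/n)$. Since $\delta_s\sqrt{\log n}\le\varepsilon_n$ for $s\le k$, Lemma A.1 gives w.h.p.
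$$\|T_b-\bar T_b\|_2\lesssim\varepsilon_n,\qquad \|(T_b'-\bar T_b)Z\|_{2\to\infty}\lesssim\varepsilon_n.\tag{B.1}$$
The second bound holds for any $Z$ with at most $d$ columns that is independent of the second batch and satisfies $\|Z\|_{2\to\infty}\le\sqrt{\log n}$ and $\|Z\|_{\mathrm F}\lesssim\sqrt n$. Indeed, the row norms of $Z$ sum to $O(n)$, so the off-diagonal bias contributes $O(\varepsilon_n)$. The diagonal contributes $O(\sqrt{\log n}/n)$.

**Spectral step.** The concatenation of the $T_b$ is within $O(\varepsilon_n)$ of the concatenation of the $UM_bU^{\mathrm T}$ in spectral norm. The latter has Gram matrix $USU^{\mathrm T}$.

By Weyl's inequality for singular values, $\sum_bT_b^2$ has $\dim\Phi(W)$ eigenvalues of constant order. Its other eigenvalues are $O(\varepsilon_n^2)=o(1/\log n)$. Step 2 therefore selects the correct dimension. The Davis–Kahan theorem gives an orthonormal basis $Q'$ of $\Phi(W)$ with
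$$\|\widehat V-UQ'\|_2\lesssim\varepsilon_n,\qquad \|\widehat\Sigma-\Sigma\|_2\lesssim\varepsilon_n,\qquad \Sigma:=Q'^{\mathrm T}SQ'.$$

**Entrywise step.** The matrix $Z_b^*=XM_bQ'\Sigma^{-1}$ has bounded rows. It is within $O(\sqrt n\,\varepsilon_n)$ of $\sqrt n\,T_b\widehat V\widehat\Sigma^{-1}$ in Frobenius norm. Projection onto a ball containing the rows of $Z_b^*$ does not increase this distance. Hence $\|Z_b-Z_b^*\|_{\mathrm F}\lesssim\sqrt n\,\varepsilon_n$, and so $\|\bar T_b(Z_b-Z_b^*)\|_{2\to\infty}\lesssim\varepsilon_n$.

By (B.1), with errors measured in $\|\cdot\|_{2\to\infty}$,
$$\sum_bT_b'Z_b=\sum_b\bar T_bZ_b^*+O(\varepsilon_n)=XSQ'\Sigma^{-1}+O(\varepsilon_n)=XQ'+O(\varepsilon_n).$$
The last step uses $SQ'=Q'\Sigma$. This completes the induction, and $d$ rounds reach $W_k$.

The bound for the orthonormalized estimator follows because $\widehat Y^{\mathrm T}\widehat Y/n$ and $X^{\mathrm T}X/n$ are within $O(\varepsilon_n)$ of identity matrices. Finally, $\|UQQ^{\mathrm T}U^{\mathrm T}-UU^{\mathrm T}\|_{\mathrm F}^2=d-d_k$, and the loss is always at most $2d$. This gives the limit of the risk. ∎

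## Appendix C. Proof of Theorem 3.2

The following inequality is due to Schramm and Wein [17]. We include a proof in the form we need.

**Lemma C.1.** *Let $\xi$ and $(p_e)$ be bounded random variables with $p_e(1-p_e)\ge v>0$. Given these, let $A_e\sim\mathrm{Bernoulli}(p_e)$ independently. Let $\kappa_S$ be the joint cumulant of $\xi$ and $(p_e)_{e\in S}$. Then every polynomial $f$ of degree at most $D$ satisfies*
$$\mathbb E(f(A)-\xi)^2\ge\mathbb E\xi^2-\sum_{|S|\le D}\kappa_S^2v^{-|S|}.$$

*Proof.* We may take $f$ multilinear. Given $p$, the expansion $f(A)=\sum_S\partial_Sf(p)\prod_{e\in S}(A_e-p_e)$ is orthogonal. Jensen's inequality then gives
$$\mathbb Ef(A)^2\ge\sum_Sv^{|S|}\{\mathbb E\,\partial_Sf(p)\}^2.$$
Write $p^T=\prod_{e\in T}p_e$. The moment–cumulant formula gives $\mathbb E[\xi p^T]=\sum_{S\subseteq T}\kappa_S\,\mathbb Ep^{T\setminus S}$. By linearity, $\mathbb E[\xi f(A)]=\sum_{|S|\le D}\kappa_S\,\mathbb E\,\partial_Sf(p)$. Expand $\mathbb E(f-\xi)^2$ and complete the square for each $S$. ∎

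Condition on all the $y_i$, and subtract $\mathbb E[\xi\mid y_1,y_2]$ from both $\xi$ and $f$. Then $\kappa_\varnothing=0$. We may take $v=c_0\rho/2$. It suffices to bound the sum in Lemma C.1 by $1/n$, uniformly in the conditioning.

By (C1), an edge $e=(t,i,j)$ has
$$p_e/\rho=y_i^{\mathrm T}\bar C_ty_j+w_i^{\mathrm T}R_tw_j .$$
Call the first term *visible* and the second *hidden*. For $|S|=a\ge1$, multilinearity writes $\kappa_S/\rho^a$ as a sum over the $2^a$ ways to mark the edges of $S$ as visible or hidden.

A joint cumulant of $a+1$ bounded variables is at most $(a+1)^{a+1}$ times the product of their bounds. Each term is therefore at most $(KD)^a$ in absolute value. By Cauchy–Schwarz, the sum in Lemma C.1 is at most
$$\sum_{\text{marked }S\text{ with nonzero cumulant}}(KD^2\rho)^{|S|}.\tag{C.1}$$

**Vanishing cumulants.** A cumulant vanishes if its arguments split into two nonempty independent groups. It also vanishes if every product of distinct arguments that includes one specified argument has mean zero. A marked set with nonzero cumulant must therefore have three properties.

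1. Some hidden edge meets $\{1,2\}$. Otherwise $\xi$ is independent of the other arguments.
2. No vertex outside $\{1,2\}$ has hidden degree one, where a loop counts twice. Otherwise we integrate its $w_i$ and use (C2).
3. Every layer used has either at least two hidden edges, or one hidden edge and at least $k$ visible edges. A layer without hidden edges is independent of the rest. For a layer with one hidden edge and fewer than $k$ visible edges, we integrate $C_t$ and use (C3).

**Counting.** Suppose there are $h$ hidden edges. By properties 1 and 2, they meet at most $h-1$ vertices outside $\{1,2\}$.

Order the $a$ edges. Their *pattern* records the marks, the partition into layers, and which hidden endpoints equal one another, vertex 1 or vertex 2. There are at most $2^aa^a(2a+2)^{2a}\le(KD^3)^a$ patterns.

Suppose the layers of a pattern have $h_t$ hidden and $v_t$ visible edges. The number of its realizations, multiplied by $\rho^a$, is at most
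$$\frac1n\prod_t m(n\rho)^{h_t}N^{v_t}.$$
If each factor is at most $\theta^{h_t+v_t}$, then (C.1) is at most $n^{-1}\sum_{a\ge1}(KD^5\theta)^a$. This is at most $1/n$ when $c$ is small.

We verify the bound on the factors in three cases, using $n\rho\le\Lambda_*^{1/2}\le\theta$.

- Suppose $k<\infty$ and $N\le\theta$. If $h_t\ge2$, the factor is at most $\Lambda_*\theta^{h_t-2+v_t}$. If $h_t=1$, it equals $\Lambda_{k+1}N^{v_t-k}$, with $v_t\ge k$. Both are at most $\theta^{h_t+v_t}$.
- Suppose $k=\infty$. Apply the argument after also conditioning on every $\bar C_t$. Visible terms are now constants, so $v_t=0$. Condition (C3) and Stone–Weierstrass give $\mathbb E[R\mid\bar C]=0$, so $h_t\ge2$. The factor is at most $\Lambda_*\theta^{h_t-2}\le\theta^{h_t}$.
- Suppose $k<\infty$ and $N>\theta$. Then $mn\rho\le\Lambda_{k+1}\theta^{-k}\le\theta$. Apply the argument after also conditioning on every $C_t$. Properties 1 and 2 persist, and $v_t=0$. The factor is at most $(mn\rho)^{h_t}\le\theta^{h_t}$.

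The extra conditioning does not change the law of $\xi$. This proves the first assertion.

For the second, apply the first to a constant multiple of $\langle x_i,x_j\rangle$, for each $i\ne j$. Its expected conditional variance is $\mathbb E\langle w_i,w_j\rangle^2=d-d_k$. Summing over pairs gives
$$\mathbb E\|F-XX^{\mathrm T}/n\|_{\mathrm F}^2\ge d-d_k-O(1/n).$$
The triangle inequality in $L^2$ finishes the proof, because
$$\mathbb E\|P_X-XX^{\mathrm T}/n\|_{\mathrm F}^2\le\mathbb E\|I_d-X^{\mathrm T}X/n\|_{\mathrm F}^2=O(1/n).\tag{C.2}$$
∎

## Appendix D. Proof of Theorem 3.4

We may assume $\epsilon\le1$. Suppose that $\mathcal R(F)\le d-\dim W-c$ along an infinite sequence of $n$, for some $c>0$. We construct a distinguisher with constant advantage.

All auxiliary randomness below is independent of the XOR instance and can be fixed by averaging. The sampling operations then become lookup tables of polynomial size. Thus the use of real-valued randomness is harmless for circuits.

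### D.1 Three common steps

**Labelled Poisson layers.** Draw $\tilde x_i=y_i+\tilde w_i$ i.i.d. from $\pi$. If $\sigma$ is an independent uniform sign vector, reflectivity implies that $x_i=y_i+\sigma_i\tilde w_i$ are i.i.d. from $\pi$. For an ordered pair $e=(i,j)$, put
$$\sigma_e=\sigma_i\sigma_j,\qquad a_e(C)=y_i^{\mathrm T}Cy_j,\qquad b_e(C)=\tilde w_i^{\mathrm T}C\tilde w_j,\qquad \iota_e=1+\mathbb 1\{i=j\}.$$
Then $x_i^{\mathrm T}Cx_j=a_e+\sigma_eb_e$ and $|b_e|\le\eta a_e$.

A *labelled layer* is generated as follows. Draw $C\sim\mu$, and then a Poisson process of candidate pairs on $[n]^2$ with intensity $\rho\iota_ea_e$. Give each candidate an independent sign with mean $\sigma_eb_e/a_e$.

Join two vertices if some candidate between them has sign $+1$. This edge has probability $1-e^{-p}$, where $p=\rho x_i^{\mathrm T}Cx_j$. Since $|1-e^{-p}-p|\le p^2$, a sample of $m$ labelled layers simulates $(\tilde x,\sigma,A)$ within total variation $O(mn^2\rho^2)=O(\Lambda_*)=o(1)$.

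**Making a few parities known.** Suppose the reduction generates a graph $\mathcal G$ of *exposed* pairs with this property: for each fixed $j$, any $j$ specified distinct non-loop pairs are all exposed with probability
$$O\big(n^{-(1+\epsilon/2)j}\big).\tag{D.1}$$
Put $B=\lceil3/\epsilon\rceil$. The expected number of trees with $B$ edges in $\mathcal G$ is $O(n^{1-\epsilon B/2})=o(1)$. So, with probability $1-o(1)$, every component has at most $B$ vertices.

Let $r(i)$ be the least vertex in the component of $i$. For an unknown vector $u\in\{\pm1\}^n$, draw fresh uniform signs $\chi_i$ and define
$$\sigma_i=\chi_iu_{r(i)}.$$
Then $\sigma$ is uniform and independent of $u$ and of everything generated earlier. For every exposed pair, the reduction knows $\sigma_i\sigma_j=\chi_i\chi_j$.

Equations for $u$ can be converted into equations for $\sigma$. Accept each index $j$ with probability $|r^{-1}(j)|/B$, and discard the equation if any index is rejected. Replace an accepted $j$ by a uniform $i\in r^{-1}(j)$, and multiply the label by $\chi_i$.

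Each $i$ results with probability $1/(nB)$, and the factor $u_j$ becomes $\sigma_i$. The accepted equations therefore have independent uniform indices and the original bias. The acceptance probability is a positive constant.

**From estimation to distinguishing.** Suppose we can simulate the labelled layers and reserve one independent 4-ary equation $(i_1,\dots,i_4,L)$ for $\sigma$, with constant bias $\beta'>0$.

Let $K_0=\sup\|x\|^2$, and let $g_{ij}$ be $nF_{ij}-\langle y_i,y_j\rangle$ clipped to $[-K_0,K_0]$. By (C.2) and the assumed risk bound,
$$n^{-2}\sum_{i,j}\mathbb E\big(g_{ij}-\langle w_i,w_j\rangle\big)^2\le d-\dim W-c+o(1).$$
The average of $\mathbb E\langle w_i,w_j\rangle^2$ tends to $d-\dim W$. Expanding the square shows that the average of $\mathbb E[g_{ij}\langle w_i,w_j\rangle]$ is at least $c/2-o(1)$.

The reduction can compute $H_{ij}=g_{ij}\langle\tilde w_i,\tilde w_j\rangle/K_0^2\in[-1,1]$. The variable $\Gamma=n^{-2}\sum_{i,j}H_{ij}\sigma_i\sigma_j$ thus has mean bounded below by a positive constant. It is bounded, so an $o(1)$ simulation error does not affect this conclusion.

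Output 1 with probability $(1+LH_{i_1i_2}H_{i_3i_4})/2$. If the simulation fails, output a fair bit. For planted equations, the acceptance probability is $1/2+\beta'\mathbb E\Gamma^2/2+o(1)$. For uniform labels it is $1/2$, since $L$ is then uniform and independent of the rest. This contradicts the XOR hypothesis.

It remains to simulate the layers within the permitted number of equations.

### D.2 Proof of part (a)

The source consists of $\lfloor n^{2-\epsilon/2}\rfloor$ equations of arity four in $n$ variables, with bias $\beta$. We choose $\beta<1$ and a small constant $N_0\le1$ below.

If $N>N_0$, then $mn\rho\lesssim\Lambda_{k+1}\le n^{-\epsilon}$. Generate all the $C_t$ and all candidates, and expose every candidate pair. Any $j$ pairs are exposed with probability at most $(Km\rho)^j$, which gives (D.1). All labels can now be generated from known parities. From now on, assume $N\le N_0$.

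**A mixture representation.** List the candidates of a layer in random order as $\vec e=(e_1,\dots,e_s)$, with signs $\ell_1,\dots,\ell_s$. Let $\lambda(C)=\rho\sum_e\iota_ea_e(C)\le2c_1N$. Given $\tilde x$ and $\sigma$, the probability of this labelled list is
$$2^{-s}\sum_{S\subseteq[s]}\phi_S(\vec e)\prod_{l\in S}\ell_l\sigma_{e_l},\qquad
\phi_S(\vec e)=\frac{\rho^s}{s!}\Big(\prod_l\iota_{e_l}\Big)\mathbb E_C\Big[e^{-\lambda(C)}\prod_{l\in S}b_{e_l}\prod_{l\notin S}a_{e_l}\Big].\tag{D.2}$$
The coefficients do not depend on $\sigma$. They satisfy $|\phi_S|\le\eta^{|S|}\phi_\varnothing$, and $\phi_\varnothing\asymp\rho^s$ for $s\le k$.

Let $s\le k$ and $|S|=1$. Both $a_e$ and $\lambda$ are linear in $\bar C$. Replace $e^{-\lambda}$ by its Taylor polynomial of degree $k-s$. The resulting expectation is that of $b_e$ times a polynomial in $\bar C$ of degree at most $k-1$, so it vanishes by (C3). The Taylor remainder gives
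$$|\phi_S|\lesssim\rho^sN^{k-s+1}\lesssim N\phi_\varnothing\qquad(|S|=1).\tag{D.3}$$

Put $\beta_S=1$ for $|S|=1$ and $\beta_S=\beta^k$ for $|S|\ge2$. Let $\psi_S=|\phi_S|/\beta_S$. For $s\le k$,
$$\sum_{S\ne\varnothing}\psi_S\le\Big[KN_0+\beta^{-k}\{(1+\eta)^k-1-k\eta\}\Big]\phi_\varnothing .$$
By the contrast condition, we can choose $\beta$ near one and $N_0$ small so that the bracket is at most one. Then $\psi_\varnothing:=\phi_\varnothing-\sum_{S\ne\varnothing}\psi_S$ is nonnegative, and the probability in (D.2) equals
$$2^{-s}\psi_\varnothing+\sum_{S\ne\varnothing}2^{-s}\psi_S\Big(1+\beta_S\operatorname{sgn}(\phi_S)\prod_{l\in S}\ell_l\sigma_{e_l}\Big).\tag{D.4}$$

Independently for each layer, choose type $(s,S)$, with $0\le s\le k$, with probability $\sum_{\vec e}\psi_S(\vec e)$. With the remaining probability, declare the layer *long*, meaning that it has more than $k$ candidates. These probabilities do not depend on $\sigma$.

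**Layers that need no equation.** For $S=\varnothing$, draw $\vec e$ proportionally to $\psi_\varnothing$ and use uniform labels. For $|S|=1$, draw $\vec e$ proportionally to $\psi_S$ and expose its pairs. For a long layer, draw $C$ and the candidates conditionally on $s>k$, and expose all its pairs.

Fix $j\ge1$ distinct ordered pairs. One layer exposes them all with probability $O(n^{-2j}N^{k+1})$. For singleton types, this follows by summing (D.3) over the $O(n^{2(s-j)})$ lists that contain them. For long layers, the Poisson law gives the bound
$$(K\rho)^j\,\mathbb P\{\mathrm{Poisson}(2c_1N)\ge k+1-j\}\lesssim n^{-2j}N^{k+1}.$$

Now sum over the ways to assign $j$ specified pairs to layers. They are all exposed with probability $O(n^{-2j}(1\vee mN^{k+1})^j)$. Since $mN^{k+1}=n\Lambda_{k+1}\le n^{1-\epsilon}$, this proves (D.1). Define $\sigma$ as in Section D.1. The labels of singleton and long layers can then be generated from known parities.

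**Equations of higher arity.** Convert the source into 4-ary equations for $\sigma$. Multiplying two equations with the same first index cancels that index and gives a 6-ary equation with bias $\beta^2$. From $M$ equations we obtain at least $(M-n)/2$ disjoint pairs. The pairing examines only first indices, so the remaining indices stay independent and uniform.

Every arity in $\{4,6,\dots,2k\}$ is a sum of fours and at most one six. Multiplying disjoint equations, and adding noise if necessary, gives each of these arities with bias exactly $\beta^k$. With probability $1-o(1)$, we obtain independent pools of $\Omega(n^{2-\epsilon/2})$ equations of each arity, together with one reserved equation.

**The remaining layers.** Consider a layer of type $(s,S)$ with $|S|\ge2$. Take a fresh equation of arity $2|S|$, with label $L$, and use its indices as the pairs $(e_l)_{l\in S}$. Choose the other pairs uniformly. Accept the list with probability $\psi_S(\vec e)/\max\psi_S$, and otherwise repeat.

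On acceptance, choose the labels uniformly subject to $\prod_{l\in S}\ell_l=\operatorname{sgn}(\phi_S)L$. Averaging over the noise in $L$ gives exactly the corresponding component of (D.4).

The probability of this type, multiplied by its expected number of trials, is $n^{2s}\max\psi_S\lesssim N^s\le N^2$. The expected total demand is therefore
$$O(mN^2)=O(n^2\Lambda_*)=O(n^{2-\epsilon}).$$
By Markov's inequality, the pools suffice with probability $1-o(1)$. Section D.1 now gives the contradiction. ∎

### D.3 Proof of part (b)

Draw $\tilde C_t=\bar C_t+\tilde R_t$ i.i.d. from $\mu$. For independent uniform signs $\tau_t$, the matrices $C_t=\bar C_t+\tau_t\tilde R_t$ are again i.i.d. from $\mu$. Candidate intensities do not depend on $\tau$ or $\sigma$. A candidate's label must have mean $\tau_t\sigma_eb_e(\tilde C_t)/a_e(\tilde C_t)$.

**Layers with loops.** First generate all candidate loops. In each layer that has one, choose $\tau_t$ directly, generate the other candidates, and expose them.

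By Markov's inequality, with probability $1-o(1)$ there are at most $mn\rho\log n$ such layers. Condition on these layers and on $\tilde x,\tilde C$. Non-loop pairs are then exposed independently, each with probability $O(\Lambda_*\log n/n)$. This proves (D.1).

**Unfolding.** Let $p=\lceil6/\epsilon\rceil$ and $\nu=\lceil n^{1/p}\rceil$. Let $p'$ be the least positive integer with $\nu^{p'}\ge m$. It is bounded, so we may pass to a subsequence on which it is constant. Put $q=2p+p'$. The source consists of $\lfloor\nu^{q/2-1}\rfloor$ equations of arity $q$ in $\nu$ variables, with a fixed bias $\beta\in(\eta,1)$.

Embed $[n]$ in $[\nu]^p$ and $[m]$ in $[\nu]^{p'}$. Let $u_i$ and $u_t'$ be the products of the secret signs over the corresponding tuples. With probability $n^2m/\nu^q\gtrsim1/\nu$, a source equation encodes a uniform triple $(i,j,t)$ with label $\zeta u_iu_ju_t'$.

Convert the two vertex indices as in Section D.1. Multiply the label by a fresh sign $\chi_t'$ attached to layer $t$, and put $\tau_t=\chi_t'u_t'$ for each unexposed layer. All the $\sigma_i$ and $\tau_t$ are then independent and uniform. In unexposed layers, the triples have labels $\zeta\tau_t\sigma_i\sigma_j$.

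**Simulation.** Take a $\mathrm{Poisson}(c_1mN)$ number of triples. Discard those with $i=j$ or with $t$ exposed. Keep each remaining triple with probability $a_e(\tilde C_t)/c_1$, and multiply its label by an independent sign with mean $b_e(\tilde C_t)/(\beta a_e(\tilde C_t))\in[-1,1]$. Poisson thinning gives the required labelled layers.

For the reserved equation, draw further triples until a layer index repeats, and multiply those two labels. This gives a 4-ary equation for $\sigma$ with bias $\beta^2$. It takes $O(\sqrt m)$ triples in expectation.

Finally, $mN=n\sqrt{m\Lambda_*}$ and $n\sqrt m\le\nu^{q/2}$. The expected number of source equations used is therefore
$$O\big(\nu(mN+\sqrt m)\big)=O\big(\nu^{q/2+1}n^{-\epsilon/2}\big)=O(\nu^{q/2-2}).$$
The source suffices with probability $1-o(1)$, and the circuit has size polynomial in $\nu$. Section D.1 gives the contradiction. ∎

## Appendix E. Proof of Proposition 3.5

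For $\mathbf f=(f_1,\dots,f_4)\in([-1,1]^n)^4$, define
$$\Psi_X(\mathbf f)=\mathbb E_C\big[(v_1^{\mathrm T}Cv_2)(v_3^{\mathrm T}Cv_4)\big],\qquad v_l=X^{\mathrm T}f_l/n .$$
Condition on $X$ with $X^{\mathrm T}X\succeq nI_d/2$, an event of high probability.

The sum of $N^{-2}\prod_{l=1}^4f_l(i_l)$ over the 2-matchings of one layer has mean $\Psi_X(\mathbf f)+O(1/n)$. If the layer has $z$ edges, the sum has at most $4z(z-1)$ terms. For $N\le1$ we have $\mathbb Ez^2(z-1)^2\lesssim N^2$, so its variance is $O(N^{-2})$.

Since $m\ge mN^2=n\Lambda_2$, we can split the layers into $Kn$ groups of equal size, discarding a remainder. Let $\widehat\Psi(\mathbf f)$ be the median of the group means. For large $K$, Chebyshev's and Hoeffding's inequalities show that its error is $O(\Lambda_2^{-1/2}+n^{-1})$, except with probability $32^{-n}$. A union bound makes this simultaneous over the $16^n$ quadruples of sign vectors.

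Choose $\widehat X$, with rows in $\operatorname{supp}\pi$ and $\widehat X^{\mathrm T}\widehat X\succeq nI_d/2$, to minimize the maximum of $|\Psi_{\widehat X}-\widehat\Psi|$ over these quadruples. Since $X$ is feasible, $|\Psi_X-\Psi_{\widehat X}|=o(1)$ uniformly on them. By multilinearity, the same holds on the whole cube.

The matrix $J=(I-P_{\widehat X})X$ has bounded rows. Take $f_1=f_3=cJ\mathbf e_a$ and $f_2=f_4=cX\mathbf e_b$, for a small constant $c$. Then $\Psi_{\widehat X}(\mathbf f)=0$. Put $\Delta=J^{\mathrm T}J/n$ and $\Sigma=X^{\mathrm T}X/n$. Summing $\Psi_X(\mathbf f)$ over $a,b\in[d]$ gives
$$\mathbb E_C\|\Delta C\Sigma\|_{\mathrm F}^2=o(1).$$
Since $\Sigma\succeq I_d/2$ and $\mathbb EC^2\succ0$, this forces $\Delta\to0$. Hence $\|P_{\widehat X}-P_X\|_{\mathrm F}^2=2\operatorname{tr}(\Sigma^{-1}\Delta)\to0$ in probability. The loss is bounded, so the risk tends to zero. ∎
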